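# Consensus Thresholds for Continuous-time Opinion Dynamics on Interdependent Topics over Time-varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Trinh, Lim, Anderson and Ahn gave a necessary and sufficient condition for consensus on a fixed graph when individuals exchange opinions after applying a common logic matrix $C$ (their Model 1). Under their spectral assumption on $C$, we extend this condition to time-varying directed networks. For $n$ individuals there is a critical interaction strength $\ell_n(C)$. Below it, consensus is reached if and only if the single-topic model reaches consensus. Above it, some periodic network with all weights positive makes the opinions diverge. For $n\ge3$, the threshold is infinite exactly when the spectrum of $C$ lies in $[0,1]$. Our main result gives the asymptotics of its logarithm, including the constant. Let $\theta$ be the largest argument of an eigenvalue of $C$. If $n\ge3$ is fixed and the moduli of the nonreal eigenvalues stay in a compact subset of $(0,1)$, then
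$$\log \ell_n(C)\sim (n-2)\Big(\frac{\pi}{2\theta}\Big)^{1/(n-2)}\qquad(\theta\to0^+).$$
Fixed graphs have no such threshold once $\theta\le\pi/n$. With time-varying stubbornness, the threshold for bounded opinions obeys the same law with $n-1$ in place of $n-2$.

*Key words:* opinion dynamics; time-varying networks; consensus; switched systems.

## 1 Introduction

Models of opinion dynamics describe how the views of individuals change through discussion. A basic question is whether conclusions drawn for a fixed network survive when the pattern of discussion changes over time.

We first review the most relevant models. In Abelson's continuous-time model [1], each individual moves a scalar opinion towards the opinions of his or her neighbours. Taylor [2] added attachment to fixed prejudices. Opinions in these models stay bounded however the weights vary, and Moreau [3] proved consensus for the former under a joint connectivity condition.

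Logically interdependent topics were introduced in discrete time in [4]. Ye et al. [5] proposed two continuous-time versions. Their main result [5, Theorem 2] concerns Model 1 with a fixed Laplacian $\mathcal L$, whose eigenvalues are $\mu_1=0,\mu_2,\dots,\mu_n$. It states that consensus is reached exponentially fast if and only if
$$\operatorname{Re}\big((1-\mu_i)\lambda\big)<1\quad\text{for all }i\ge2\text{ and all eigenvalues }\lambda\text{ of }C.\tag{1}$$
They also gave a sufficient bound on the interaction strength and asked when it is tight. Related work treats heterogeneous logic matrices in discrete time on a fixed graph [6], state-dependent coupling of topics [7], and rotated coupling on fixed graphs [8]. Linear agents on switching directed graphs are treated in [9], with real modal gains and a dwell time. To our knowledge, the strength that Model 1 tolerates on a time-varying directed network has not been determined.

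The closest mathematical precedent is the *coin problem*. Brody and Verbin [10] and Steinberger [11] showed that a read-once branching program of width $w$ and length $T$ cannot detect a small bias. The bound in [11] has order $(\log T)^{-(w-2)}$. From these papers we borrow the idea of lowering the width by random collisions. Our destabilising networks adapt the AND–OR amplification of Valiant [12] and Amano [13]. Those results concern real probabilities. Here the weights are complex, and no constant factor may be lost when the width is lowered.

### 1.1 Contributions of This Paper

Theorem 2 extends (1) to time-varying networks and expresses the critical strength through a worst-case growth rate $g_n(\theta)$. Theorem 3 gives the corresponding threshold with stubborn individuals, through a rate $\hat g_n(\theta)$. These reductions use standard tools.

The main contribution is Theorem 4, which finds the asymptotics of $\log g_n(\theta)$ and $\log\hat g_n(\theta)$, with the exact constant, for fixed $n$ as $\theta\to0^+$. We also show that imposing (1) at every instant does not ensure consensus, and we find the limit of the thresholds as $n\to\infty$.

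Section 2 states the problem. Section 3 establishes the thresholds, and Section 4 determines their size. Section 5 gives an example, and Section 6 concludes.

## 2 Background and Formal Problem Statement

We write $\jmath=\sqrt{-1}$ and $x_+=\max(x,0)$. The canonical basis vectors are $e_i$, and $\mathbf 1$ is the vector of ones. The *diameter* of $z\in\mathbb C^m$ is $D(z)=\max_{i,j}|z_i-z_j|$. If $N$ is a seminorm equivalent to $D$ and $U$ has constant row sums, $\|U\|_N$ is the induced norm on $\mathbb C^m/\mathbb C\mathbf 1$. Stochastic means row-stochastic. We will need the following result.

**Theorem 1** (Berger and Wang [14]). *For a bounded set of square complex matrices, let $\Sigma_k$ be the set of products of length $k$, and let $\varrho$ denote spectral radius. Then*
$$\lim_{k\to\infty}\sup_{U\in\Sigma_k}\|U\|^{1/k}=\limsup_{k\to\infty}\sup_{U\in\Sigma_k}\varrho(U)^{1/k}.$$

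### 2.1 Graph Theory

A *network* on $n$ nodes is a family of bounded measurable weights $a_{ij}(t)\ge0$, for $i\ne j$ and $t\ge0$. Its *strength* is $\sup_{i,t}\sum_j a_{ij}(t)$. With $G_{kl}=e_k(e_l-e_k)^\top$, its Laplacian is $\mathcal L(t)=-\sum_{k\ne l}a_{kl}(t)G_{kl}$. Since $G_{kl}^2=-G_{kl}$,
$$e^{\zeta G_{kl}}=I+(1-e^{-\zeta})G_{kl}.\tag{2}$$
This matrix replaces $z_k$ by $z_l+e^{-\zeta}(z_k-z_l)$. The *copy* $I+G_{kl}$ replaces $z_k$ by $z_l$.

### 2.2 Opinion Dynamics Model and Problem Statement

Individual $i$ holds opinions $x_i(t)\in\mathbb R^d$. With time-varying data, Model 1 is
$$\dot x_i=\sum_j a_{ij}(t)\,C(x_j-x_i)+(C-I)x_i+b_i(t)\big(x_i(0)-x_i\big).\tag{3}$$
The stubbornness $b_i(t)\ge0$ is bounded and measurable, and $B=\operatorname{diag}(b_i)$. Throughout, we impose the spectral part of [5, Assumption 1].

**Assumption 1.** The real matrix $C$ has a semisimple eigenvalue $1$, with spectral projector $Y$. Its other eigenvalues have real part less than $1$.

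*Consensus* means that $\max_{i,j}\|x_i(t)-x_j(t)\|\to0$ for every $x(0)$. It is *uniformly exponential* if, for some $c,\alpha>0$, this quantity at time $t$ is always at most $ce^{-\alpha(t-s)}$ times its value at any time $s\le t$. We ask which strengths are compatible with consensus, or with bounded opinions, however the network varies.

### 2.3 Growth Rates

Let $\Phi_\lambda(t,s)$ be the transition matrix of $\dot z=-\lambda\mathcal L(t)z$. The case $\lambda=1$ is the single-topic model. Define
$$\kappa_{\mathcal L}(\lambda)=\inf\Big\{\kappa:\ \sup_{t\ge s}e^{-\kappa(t-s)}\|\Phi_\lambda(t,s)\|_D<\infty\Big\},$$
$$g_n(\theta)=\inf\Big\{g:\ \sup_{\mathcal L,\,t}e^{-gt}\|\Phi_{e^{\jmath\theta}}(t,0)\|_D<\infty\Big\}.$$
In the second formula, $\mathcal L$ ranges over networks on $n$ nodes of strength at most $1$. Define $\hat g_n(\theta)$ likewise for $\dot z=-(e^{\jmath\theta}\mathcal L(t)+B(t))z$, using $\|\cdot\|_\infty$ and taking the supremum over $B$ as well. Both rates are even in $\theta$, and the empty network shows that they are nonnegative.

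Put
$$\ell_n(C)=\min_{\lambda\ne0,1}\frac{1-\operatorname{Re}\lambda}{|\lambda|\,g_n(\arg\lambda)},\qquad \hat\ell_n(C)=\min_{\lambda\ne0,1}\frac{1-\operatorname{Re}\lambda}{|\lambda|\,\hat g_n(\arg\lambda)}.\tag{4}$$
The minima run over eigenvalues of $C$. An empty minimum, or a quotient with zero denominator, is $+\infty$.

The matrix measure of $-e^{\jmath\theta}\mathcal L-B$ in the $\infty$-norm is at most $1-\cos\theta$. On the directed cycle, $-e^{\jmath\theta}\mathcal L$ has eigenvalues $e^{\jmath\theta}(\omega-1)$ with $\omega^n=1$, and some $\omega$ has $|\arg(e^{\jmath\theta}\omega)|\le\pi/n$. Hence
$$\cos(\pi/n)-\cos\theta\ \le\ g_n(\theta),\ \hat g_n(\theta)\ \le\ 1-\cos\theta.\tag{5}$$
If that $\omega$ equals $1$, the lower bound follows from nonnegativity.

## 3 Time-varying Networks of Individuals with Model 1

### 3.1 Consensus Without Stubborn Individuals

**Theorem 2.** *Let Assumption 1 hold, with $n\ge2$ and $B=0$.*

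1. *A given network reaches uniformly exponential consensus if and only if $\kappa_{\mathcal L}(\lambda)<1-\operatorname{Re}\lambda$ for every eigenvalue $\lambda$ of $C$.*
2. *A network of strength less than $\ell_n(C)$ reaches consensus if and only if $\dot z=-\mathcal L(t)z$ does. In that case $\Phi_1(t,0)\to\mathbf 1\gamma^\top$ for some $\gamma$, and $x_i(t)\to Y\sum_j\gamma_jx_j(0)$.*
3. *If $\ell>\ell_n(C)$, some periodic, piecewise constant network of strength at most $\ell$, with all weights positive, has a solution with unbounded disagreement.*

***Proof:*** *Item 1.* Triangularising $C$ makes (3) block triangular. The off-diagonal blocks are bounded, and the diagonal blocks have transition matrices $e^{(\lambda-1)(t-s)}\Phi_\lambda(t,s)$. Variation of constants, applied modulo consensus vectors, gives sufficiency. The solutions $z(t)\otimes v$ with $Cv=\lambda v$ give necessity.

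*Item 2.* Let the strength be at most $\ell$, with $0<\ell<\ell_n(C)$. Solutions of $\dot z=-\lambda\mathcal Lz$ satisfy $\|\dot z\|_\infty\le\ell|\lambda|D(z)$. Rescaling time and integrating gives $\|\Phi_\lambda(t,s)\|_\infty\le ce^{\ell|\lambda|g(t-s)}$ for $\lambda\neq0$ and each $g>g_n(\arg\lambda)$. Also $\Phi_0=I$.

Thus every diagonal block with $\lambda\ne1$ is uniformly exponentially stable, and the components of the $x_i$ in $\ker Y$ decay. On the range of $Y$ we have $C=I$. Therefore
$$x(t)-(\Phi_1(t,0)\otimes Y)x(0)\to0,$$
which proves the equivalence. In the single-topic model the largest opinion is nonincreasing and the smallest is nondecreasing, so consensus implies convergence.

*Item 3.* Let $\lambda$ attain the minimum in (4). Apply Theorem 1 to the matrices $e^{\lambda-1}\Phi_\lambda(1,0)$ of networks of strength at most $\ell$, acting on $\mathbb C^n/\mathbb C\mathbf 1$. The limit is $\exp(\operatorname{Re}\lambda-1+\ell|\lambda|g_n(\arg\lambda))>1$, so some product has spectral radius greater than $1$.

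This persists under small $L^1$ changes of the weights, so we may take them positive and piecewise constant. Periodic repetition gives a complex solution $z(t)\otimes v$ with unbounded disagreement. Its real or imaginary part is the required solution. $\square$

**Remark 1.** For constant $\mathcal L$ we have $\kappa_{\mathcal L}(\lambda)=\max_{i\ge2}\operatorname{Re}(-\lambda\mu_i)$, so Item 1 reduces to (1).

### 3.2 Boundedness in the Presence of Stubborn Individuals

**Theorem 3.** *Let Assumption 1 hold, with $n\ge2$. If the strength is less than $\hat\ell_n(C)$, every solution of (3) is bounded, for every bounded stubbornness $B(t)$. If $\ell>\hat\ell_n(C)$, some eventually periodic pair $(\mathcal L,B)$ of strength at most $\ell$ has an unbounded solution.*

***Proof:*** Below the threshold, the homogeneous system on $\ker Y$ is uniformly exponentially stable, as above, and the input is bounded. On the range of $Y$, each coordinate stays between its extreme initial values over the individuals.

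Above the threshold, Theorem 1 gives an eigenpair $(\lambda,v)$ of $C$, with $\lambda\neq1$, and data of some period $T$ for which $\dot z=((\lambda-1)I-\lambda\mathcal L-B)z$ has a Floquet multiplier $\mu$ with $|\mu|>1$. Let $\xi^\top$ be a corresponding left eigenvector of the monodromy matrix.

Start (3) from $z_0\otimes v$ with $\xi^\top z_0\ne0$. Keep $\mathcal L=B=0$ until time $s$, and then use the periodic data. The solution is $z(t)\otimes v$, and $w_k=\xi^\top z(s+kT)$ satisfies $w_{k+1}=\mu w_k+c$ with $c$ independent of $s$. This sequence is bounded for only one value of $w_0$, whereas $w_0=e^{(\lambda-1)s}\xi^\top z_0$ varies with $s$. Choose $s$ accordingly and take the real or imaginary part. $\square$

## 4 The Size of the Thresholds

We now state the main result.

**Theorem 4.** *The rates $g_n(\theta)$ for $n\ge3$, and $\hat g_n(\theta)$ for $n\ge2$, are positive for every $\theta\in(0,\pi]$. For each such fixed $n$, as $\theta\to0^+$,*
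$$\log\frac1{g_n(\theta)}\sim(n-2)\Big(\frac\pi{2\theta}\Big)^{1/(n-2)},\qquad \log\frac1{\hat g_n(\theta)}\sim(n-1)\Big(\frac\pi{2\theta}\Big)^{1/(n-1)}.$$

The proof occupies Sections 4.1–4.3. To treat both cases together, let $(g_*,q)$ denote either $(g_n(\theta),n-2)$ or $(\hat g_n(\theta),n-1)$.

### 4.1 A Destabilising Pattern of Discussion

**Lemma 1.** *If $q\ge1$, then $g_*>0$ for $\theta\in(0,\pi]$, and $\log(1/g_*)\le(q+o(1))(\pi/(2\theta))^{1/q}$ as $\theta\to0^+$.*

***Proof:*** The case $\theta=\pi$ follows from (5). Let $0<\theta<\pi$, $\lambda=e^{\jmath\theta}$ and $g>g_*$. Following Rota and Strang [15], put
$$N(z)=\sup_{\mathcal L,t}e^{-gt}D(\Phi_\lambda(t,0)z).$$
This seminorm is equivalent to $D$. In the stubborn case, use the analogous norm built from $\|\cdot\|_\infty$. In both cases $\|e^{\lambda tG_{kl}}\|_N\le e^{gt}$.

Let $t_c=\pi/\sin\theta$, so that $e^{-\lambda t_c}$ is a negative real number. By (2), the copy $I+G_{kl}$ is a convex combination of $I$ and $e^{\lambda t_cG_{kl}}$. Its norm is therefore at most $e^{gt_c}$. In the stubborn case, resetting an entry to zero has norm at most $1$, since it is a limit of ever larger stubbornness applied for ever shorter times.

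Call $(u,t)$ *attainable with $s$ helpers* if the following holds for all distinct $k,l$ and any $s$ further nodes. Some matrix of norm at most $e^{gt}$ replaces $z_k$ by $z_l+u(z_k-z_l)$ and changes no other entry outside those $s$ nodes. The pair $(e^{-\lambda t},t)$ needs no helpers.

Suppose that $(u,t)$ is attainable with $s$ helpers and one more node $h$ is available. Copy $z_l$ to $h$, apply the given operation to the pair $(h,k)$, and copy $z_h$ to $k$. This multiplies $z_k-z_l$ by $1-u$. Repeating $M$ times shows that
$$\big((1-u)^M,\ M(t+2t_c)\big)\ \text{ is attainable with }s+1\text{ helpers}.\tag{6}$$
Letting $M\to\infty$ gives
$$\log|1-u|\le g\,(t+2t_c)\quad\text{if }(u,t)\text{ is attainable with at most }q-1\text{ helpers}.\tag{7}$$
In the stubborn case, this last construction uses the constant $0$ in place of $z_l$, which saves one node. Taking $(u,t)=(e^{-\lambda t_c},t_c)$ and letting $g\downarrow g_*$ yields
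$$g_*\ge\frac{\sin\theta}{3\pi}\log\big(1+e^{-\pi\cot\theta}\big)>0.\tag{8}$$

Now fix $\beta\in(\pi/2,\pi)$, put $\tau=(\beta/\theta)^{1/q}$, and let $\theta\to0^+$. Define $\zeta_s=\tau_s+\jmath\beta_s$ and $t_s$ by $\zeta_0=\lambda\tau$, $t_0=\tau$ and
$$M_s=\lceil\tau e^{\tau_s}\rceil,\qquad \zeta_{s+1}=-M_s\log(1-e^{-\zeta_s}),\qquad t_{s+1}=M_s(t_s+2t_c).$$
By (6), $(e^{-\zeta_s},t_s)$ is attainable with $s$ helpers.

We claim that $\tau_s\sim\tau$ and $|\beta_s|\sim\theta\tau^{s+1}$ for $s\le q-1$. This is clear for $s=0$. If it holds for some $s\le q-2$, then $\beta_s\to0$. The logarithmic series and the inequality $|\sin k\beta_s|\le k|\sin\beta_s|$ give
$$\tau_{s+1}=M_se^{-\tau_s}\big(\cos\beta_s+O(e^{-\tau_s})\big),\qquad \beta_{s+1}=-M_se^{-\tau_s}\sin\beta_s\,\big(1+O(e^{-\tau_s})\big),$$
which proves the claim.

Thus $\cos\beta_{q-1}\to\cos\beta<0$, and so $\log|1-e^{-\zeta_{q-1}}|\ge e^{-(1+o(1))\tau}$. Since $t_c=O(\tau^q)$, we also have $t_{q-1}+2t_c\le e^{(q-1+o(1))\tau}$. Now (7) gives $g_*\ge e^{-(q+o(1))\tau}$. Let $\beta\downarrow\pi/2$. $\square$

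### 4.2 Products of Pairwise Interactions

A *step* on $m$ nodes is a matrix $e^{a(1+\jmath\phi)G_{kl}}$, with length $a>0$ and *slope* $\phi\in\mathbb R$. A *word* $W$ is a finite, possibly empty, sequence of steps. We also write $W$ for their product. For a real parameter $r>1$, define the following sums over its steps:
$$\tau(W)=\sum a,\qquad\Theta(W)=\sum a|\phi|,\qquad\Gamma(W)=\sum a|\phi|^r.$$
We call $\tau(W)$ the length and $\Gamma(W)$ the *cost*. Equivalently, $W$ is the transition matrix on $[0,\tau(W)]$ of
$$\dot z=(1+\jmath\phi(t))G(t)z,\tag{9}$$
with $\phi$ and $G$ piecewise constant. For $\psi>0$, let $W^\psi$ be obtained by moving each slope to the nearest point of $[-\psi,\psi]$.

**Lemma 2.** *(a) $\|W-W^\psi\|_\infty\le2e^{\Theta(W)}\psi^{1-r}\Gamma(W)$.*

*(b) Suppose that $W$ has length $\tau$ and slopes in $[-\psi,\psi]$, with $\tau\psi^2\le1$. Then any sum $w$ of a subset of the entries in one row satisfies $|\operatorname{Im}w|\le2\psi\sqrt\tau$.*

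***Proof:*** Since $e^{\zeta G}=e^{-\zeta}e^{\zeta(I+G)}$, a step has $\infty$-norm at most $e^{|\zeta|-a}\le\exp(a\min\{|\phi|,\phi^2/2\})$.

For (a), interpolate the slopes linearly and differentiate the product. Then use $\|G\|_\infty=2$ and $(|\phi|-\psi)_+\le\psi^{1-r}|\phi|^r$.

For (b), each row sums to $1$ and has absolute sum at most $1+\tau\psi^2$. Hence $|w|-\operatorname{Re}w\le\tau\psi^2$ and $|w|+\operatorname{Re}w\le4$. Multiply these inequalities. $\square$

The next lemma says that the argument of an entry grows essentially no faster than it does under a single long step. It is the key to the exact constant.

**Lemma 3.** *For $m\ge2$ and $0<\epsilon<1$ there is $\psi_0>0$ with the following property. Suppose that $W$ has length $\tau$ and slopes in $[-\psi,\psi]$, where $0<\psi\le\psi_0$ and*
$$\alpha:=(1+\epsilon)\psi(\tau+m)\le\pi/2-\epsilon.$$
*Then every entry $w$ of $W$ satisfies $|\operatorname{Im}w|\le\tan\alpha\cdot\operatorname{Re}w$.*

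***Proof:*** On $[0,\tau]$ define
$$\rho=\tan\big((1+\epsilon)\psi(t+m)\big),\qquad\chi=(1+\epsilon/2)\psi(1+\rho^2),\qquad\nu=\dot\rho-(m-1)\dot\chi.$$
We have $\rho\le1/\epsilon$, $\dot\rho=(1+\epsilon)\psi(1+\rho^2)$ and $\dot\chi=(2+\epsilon)\psi\rho\dot\rho$. So, for small $\psi_0$,
$$\psi(1+\rho^2)\le(1-\psi\rho)\chi,\qquad(1+\psi\rho)\chi<\nu,\qquad(m-1)\chi<\rho.\tag{10}$$
The last inequality holds at $t=0$ because $\chi(0)\le(1+\epsilon)\psi$, and it persists because $\nu>0$.

Let $z=h+\jmath y$ solve (9), with $z(0)$ real and strictly positive. Put
$$V_k^\pm=\pm y_k+\chi\sum_i(h_k-h_i)_+-\rho h_k.$$
These functions are negative at $t=0$. It suffices to show that they stay negative, since we can then let $z(0)$ tend to a basis vector.

Suppose that one of them first vanishes at time $t$. By conjugation, assume it is $V_k^+$. Up to time $t$ we have $|y_i|\le\rho h_i$ for all $i$. When node $i$ moves towards node $l$,
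$$\dot h_i=(h_l-h_i)-\phi(y_l-y_i)\ge-(1+\psi\rho)h_i,\qquad\dot y_i=(y_l-y_i)+\phi(h_l-h_i).$$
In particular, all $h_i(t)>0$. We show that the left derivative of $V_k^+$ at $t$ is negative, which is a contradiction. The variation of $\rho$ and $\chi$ contributes at most $-\nu h_k$.

If the moving node is $i\ne k$, it contributes only when $h_i\le h_k$, and then at most $(1+\psi\rho)\chi h_k$. The total is negative by (10).

Suppose instead that $k$ moves towards $l$, and put $\Delta=h_l-h_k$. The function $\Sigma(x)=\sum_{i\ne k}(x-h_i)_+$ is convex. The left time derivative of $\Sigma(h_k)$ is $s\dot h_k$ for some subgradient $s\in[0,m-1]$. Put $\sigma=\rho-\chi s\in[0,\rho]$. From $V_l^+\le V_k^+$ and convexity,
$$y_l-y_k\le\rho\Delta-\chi\big(\Sigma(h_l)-\Sigma(h_k)+\Delta_+\big)\le\sigma\Delta-\chi\Delta_+.$$
Since $1+\phi\sigma\ge1-\psi\rho>0$, we obtain
$$\begin{aligned}\dot V_k^+&\le(1+\phi\sigma)(y_l-y_k)+(\phi-\sigma)\Delta-\nu h_k\\&\le\phi(1+\sigma^2)\Delta-(1-\psi\rho)\chi\Delta_+-\nu h_k.\end{aligned}$$
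If $\Delta\ge0$, this is at most $-\nu h_k$ by (10). If $\Delta<0$, then $|\Delta|\le h_k$, and it is at most $(\chi-\nu)h_k<0$. $\square$

### 4.3 Removing One Individual at a Time

Put
$$K_m=\Big[\frac2\pi\Big(\frac re\Big)^{m-2}\Big]^r.$$

**Lemma 4.** *For each $m\ge2$ and $\Lambda>1$ there are $c$ and $r_0$ such that, for all $r\ge r_0$, every word on $m$ nodes satisfies*
$$\|W\|_D\le c\exp\big(\Lambda^rK_m\Gamma(W)\big).$$

***Proof:*** For $m=2$, every step contracts $D$. Let $m\ge3$, assume the lemma for $m-1$, and fix $\Lambda\in(1,2]$. It suffices to prove the lemma for $m$ with $\Lambda^5$ in place of $\Lambda$. Below, $r$ is large, and $c$ denotes constants that depend on $m$ and $\Lambda$ but not on $r$ or the word.

On $\mathbb C^{m-1}$ define
$$N(y)=\sup_W\exp\big(-\Lambda^rK_{m-1}\Gamma(W)\big)D(Wy).$$
Then $D\le N\le cD$, and every word on $m-1$ nodes satisfies
$$\|W\|_N\le\exp\big(\Lambda^rK_{m-1}\Gamma(W)\big).\tag{11}$$
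For $m=3$ we have $N=D$.

Permutations preserve $N$. Copies do not increase $N$, being limits of steps of slope zero. Permutations and copies generate all stochastic $0$–$1$ matrices, so by convexity every stochastic matrix has $N$-norm at most $1$. Moreover, $\|X\|_N\le c\|X\|_\infty$ whenever $X$ has zero row sums.

On $\mathbb C^m$ put $\tilde N(z)=\max_SN(Sz)$, where $S$ ranges over the matrices that delete one entry. Then $D\le\tilde N\le cD$. Copies do not increase $\tilde N$, since their output uses only $m-1$ entries of the input.

Steps 1–3 prove the following estimate. *If $z$ has two equal entries, and $W$ has length $\tau$ and cost $\Gamma$, then*
$$\tilde N(Wz)\le\Big[1+c\,e^{\Theta(W)}\Lambda^{3r}K_{m-1}(\tau+c)^r\,\Gamma\Big]\tilde N(z).\tag{12}$$
Write $z=Ey$, where $y$ is obtained by deleting one of the equal entries and $E$ duplicates the other. Since $N(y)\le\tilde N(z)$, it suffices to bound each $\|SWE\|_N$ by the bracket in (12). The matrix $SWE$ has unit row sums, and each of its entries is a sum of entries from one row of $W$.

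*Step 1: the case $m=3$.* Choose $\epsilon\in(0,1)$ with $(1+\epsilon)\pi/(2\Lambda)\le\pi/2-\epsilon$. Set
$$\psi=\frac{\pi}{2\Lambda(\tau+c_1)},\qquad c_1=\max\{16/\epsilon^2,\ 2/\psi_0\}.$$
Lemma 3 applies to $W^\psi$, and $\psi\sqrt\tau\le\epsilon/4$. By Lemmas 2(b) and 3, each entry $w$ of
$$SW^\psi E=\begin{pmatrix}1-u&u\\v&1-v\end{pmatrix}$$
satisfies $|\operatorname{Im}w|\le\epsilon/2$ and $|\operatorname{Im}w|\le(\operatorname{Re}w)/\epsilon$. Hence $(\operatorname{Im}w)^2\le(\operatorname{Re}w)/2$.

Exchanging the rows if necessary, assume that $s=\operatorname{Re}(u+v)\in[0,1]$. Then
$$\|SW^\psi E\|_D^2=|1-u-v|^2\le(1-s)^2+s\le1.$$
Now Lemma 2(a) gives (12), because $\psi^{1-r}\le\psi^{-r}=\Lambda^rK_2(\tau+c_1)^r$.

*Step 2: perturbing one row, for $m\ge4$.* Put $K'=\Lambda^{2r}K_{m-1}\ge1$. Fix $\delta_1\in(0,1/4]$ with $(1-\delta_1)^{-2}\le\Lambda$. Let $F$ be a stochastic $0$–$1$ matrix of order $m-1$, with $(Fy)_i=y_{f(i)}$. For $j\ne f(i)$ put $H_{ij}=e_i(e_j-e_{f(i)})^\top$. We claim that
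$$\|F+p(1+\jmath\sigma)H_{ij}\|_N\le1+c\,pK'|\sigma|^r\qquad(0\le p\le\delta_1,\ \sigma\in\mathbb R).\tag{13}$$

By convexity it suffices to take $p=\delta_1$. If $K'|\sigma|^r\ge1$, then $|\sigma|\le K'|\sigma|^r$, and (13) holds because $F+\delta_1H_{ij}$ is stochastic.

Otherwise $|\sigma|\le1$. Put $w=\delta_1(1+\jmath\sigma)$, and choose a node $h\notin\{f(i'):i'\ne i\}$. We place the value $y_{f(i)}+w(y_j-y_{f(i)})$ at $h$ as follows.

- If $h\ne j$, copy $y_{f(i)}$ to $h$, unless $h=f(i)$. Then apply $e^{\zeta G_{hj}}$ with $\zeta=-\log(1-w)$. Here $\delta_1(1-\delta_1)\le\operatorname{Re}\zeta\le1$ and $|\operatorname{Im}\zeta|\le\delta_1|\sigma|/(1-\delta_1)$.
- If $h=j$, apply $e^{\zeta G_{jf(i)}}$ with $\zeta=-\log w$. Here $\operatorname{Re}\zeta\ge1$ and $|\operatorname{Im}\zeta|\le|\sigma|$.

In both cases the step costs at most $\Lambda^r|\sigma|^r$. A final stochastic $0$–$1$ matrix produces $(F+wH_{ij})y$. By (11), the norm is at most $e^{K'|\sigma|^r}\le1+2K'|\sigma|^r$. This proves (13).

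*Step 3: the case $m\ge4$.* If $\Gamma=0$, then $W$ is stochastic, so assume $\Gamma>0$. By Lemma 3 with $\epsilon=(\Lambda-1)/2$, there is $\eta\in(0,1/2]$, depending only on $m$ and $\Lambda$, such that all entries $w$ of $W^\psi$ satisfy
$$|\operatorname{Im}w|\le\Lambda\psi(\tau+m)\operatorname{Re}w\qquad\text{whenever }0<\psi\le\psi_1:=\eta/(\tau+m).\tag{14}$$
For large $r$ we have $\eta^{-r}\le K_{m-1}$. By Lemma 2(a), replacing $W$ with $W^{\psi_1}$ therefore causes an error allowed in (12).

Write $R=SW^{\psi_1}E=P+\jmath Q$. By (14), $P$ is stochastic, and $Q_{ij}=0$ whenever $P_{ij}=0$. For every $\psi>0$,
$$|Q_{ij}|\le\min\{\Lambda\psi(\tau+m)P_{ij},\ 2\psi\sqrt\tau\}+8\psi^{1-r}\Gamma.\tag{15}$$
For $\psi\ge\psi_1$, this follows from (14) and Lemma 2(b) applied at $\psi_1$. For $\psi<\psi_1$, apply them to $W^\psi$, and use $\Lambda\psi(\tau+m)\le1$ and $\|W^{\psi_1}-W^\psi\|_\infty\le4\psi^{1-r}\Gamma$. The last bound is Lemma 2(a) with $\Theta(W^{\psi_1})\le1/2$.

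Put $\delta=\delta_1/m^3$, $p_{ij}=\min(P_{ij},\delta)$ and $\sigma_{ij}=Q_{ij}/p_{ij}$, with $0/0=0$. When $p_{ij}>0$, take $\psi=(\Gamma/p_{ij})^{1/r}$ in (15). Use the first term of the minimum if $P_{ij}\le\delta$. Otherwise use the second, together with $2\sqrt\tau/\delta\le\tau+\delta^{-2}$. In both cases $|\sigma_{ij}|\le\Lambda(\tau+c)\psi$, so
$$p_{ij}|\sigma_{ij}|^r\le\Lambda^r(\tau+c)^r\Gamma.\tag{16}$$

Choose $f(i)$ with $P_{if(i)}\ge1/m$, and let $F$ be the corresponding matrix. The sums below run over the $M\le m^2$ pairs $(i,j)$ with $j\ne f(i)$. Since $Q$ has zero row sums,
$$R=\Big[P-\sum p_{ij}H_{ij}-\frac M{m^3}F\Big]+\frac1{m^3}\sum\Big[F+m^3p_{ij}(1+\jmath\sigma_{ij})H_{ij}\Big].$$
The first bracket is nonnegative with row sums $1-M/m^3$, so its norm is at most $1-M/m^3$. Applying (13) and (16) to the other brackets proves (12).

*Step 4: random copies.* Put $K^*=\Lambda^{5r}K_m$ and $\phi_*=(K^*)^{-1/r}$, which tends to $0$ as $r\to\infty$. Fix $p\in(0,1/3)$ with $(1-3p)^{-1}\le\Lambda$, and take $r$ so large that $\phi_*\le p$. Let $W$ be a word of length $T$ with slopes in $[-\phi_*,\phi_*]$, written as in (9).

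Let $z$ have two equal entries. Start a random process at $Z(0)=z$. At the points of a Poisson process of rate $1-p$, apply the copy $I+G(t)$. Between these points, let $\dot Z=(p+\jmath\phi(t))G(t)Z$. Then $\mathbb EZ$ solves (9), so
$$\tilde N(Wz)\le\mathbb E\,\tilde N(Z(T)).$$

The Poisson points divide $[0,T]$ into blocks, and each block starts with two equal entries. A block of duration $A$ is a word of length $pA$ and cost $p^{1-r}\int|\phi|^r$, with $\Theta\le pA$. We apply (12) to it, using
$$(A+c/p)^r\le\Big(\frac r{e(1-3p)}\Big)^re^{(1-3p)(A+c/p)},\qquad K_m=(r/e)^rK_{m-1}.$$
With $\mu=1-2p$, the block multiplies $\tilde N$ by at most $1+c\Lambda^{4r}K_me^{\mu A}\int|\phi|^r$. For large $r$ this is at most $1+Je^{\mu A}$, where $J$ is the integral over the block of
$$\omega(t)=\tfrac12p^2K^*|\phi(t)|^r\le\tfrac12p^2.$$

To bound the expected product of these factors, let $A$ and $J$ now denote the elapsed time and accumulated integral in the current block. Define
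$$v(t)=\frac2p\int_t^Te^{-p(s-t)}\omega(s)\,ds\le1,\qquad\Psi=1+e^{\mu A}\Big(\frac{2J}p+v\Big).$$
Let $X(t)$ be $\Psi$ times the product of the factors of all completed blocks. Then $\tilde N(Z(T))\le X(T)\tilde N(z)$ and $X(0)\le2$.

Between jumps, $\dot\Psi=e^{\mu A}(2\mu J/p+(1-p)v)$. The generator applied to $X$ is therefore $X/\Psi$ times
$$\dot\Psi+(1-p)\big[(1+Je^{\mu A})(1+v)-\Psi\big]=(1-p)v+Je^{\mu A}\big[(1-p)(1+v)-2\big]\le v.$$
Since $\Psi\ge1$ and $X$ is bounded on $[0,T]$, Dynkin's formula and Grönwall's inequality give
$$\mathbb EX(T)\le2\exp\int_0^Tv\le2\exp\Big(\frac2{p^2}\int_0^T\omega\Big)=2e^{K^*\Gamma(W)}.$$
Each basis vector has two equal entries, as $m\ge3$. Writing any $z$ as $z_1\mathbf 1+\sum_i(z_i-z_1)e_i$, we conclude that $\|W\|_D\le ce^{K^*\Gamma(W)}$.

*Step 5: arbitrary slopes.* Put $N^*(z)=\sup_We^{-K^*\Gamma(W)}D(Wz)$, over words with slopes in $[-\phi_*,\phi_*]$. By Step 4, $D\le N^*\le cD$.

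A step with $|\phi|\le\phi_*$ has $N^*$-norm at most $e^{K^*a|\phi|^r}$. Any other step factors as $e^{aG}e^{\jmath a\phi G}$, so its norm is at most $e^{ca|\phi|}$. For such a step and large $r$,
$$c|\phi|\le c\,\phi_*K^*|\phi|^r\le K^*|\phi|^r.$$
Multiplying the bounds for the steps completes the induction. $\square$

***Proof of Theorem 4:*** In view of Lemma 1, it remains to bound $g_*$ from above for small $\theta$. Approximate the weights in $L^1$ by piecewise constant ones, and apply the Lie product formula. This expresses $\Phi_{e^{\jmath\theta}}(t,0)$ as a limit of words on $n$ nodes with slope $\tan\theta$ and length at most $nt$.

In the stubborn case, append a node with constant value $0$. The term $-B$ becomes $\sum_kb_kG_{k,n+1}$, which contributes steps of zero cost. The diameter of the extended vector is equivalent to $\|z\|_\infty$.

In both cases, Lemma 4 with $m=q+2$ gives
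$$g_*\le n\Big[\frac{2\Lambda\tan\theta}\pi\Big(\frac re\Big)^q\Big]^r\qquad(r\ge r_0).$$
For small $\theta$ we may take $r=(\pi/(2\Lambda\tan\theta))^{1/q}$, which yields $g_*\le ne^{-qr}$. Since $\Lambda>1$ is arbitrary, $\log(1/g_*)\ge(q-o(1))(\pi/(2\theta))^{1/q}$. $\square$

### 4.4 Consequences and Discussion

Let $\theta(C)$ be the largest value of $|\arg\lambda|$ over the nonzero eigenvalues of $C$.

**Corollary 1.** *Let Assumption 1 hold.*

1. *For $n\ge3$, $\ell_n(C)=\infty$ if and only if all eigenvalues of $C$ lie in $[0,1]$. The same holds for $\hat\ell_n(C)$ when $n\ge2$.*
2. *Let $C$ vary so that $\theta=\theta(C)\to0^+$, while the moduli of its nonreal eigenvalues stay in a compact subset of $(0,1)$. Then, for fixed $n\ge3$ and $n\ge2$ respectively,*
$$\log\ell_n(C)\sim(n-2)\Big(\frac\pi{2\theta}\Big)^{1/(n-2)},\qquad\log\hat\ell_n(C)\sim(n-1)\Big(\frac\pi{2\theta}\Big)^{1/(n-1)}.$$
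3. *Both thresholds are at least*
$$\ell_\infty(C)=\min_{\lambda\notin[0,1]}\frac{1-\operatorname{Re}\lambda}{|\lambda|-\operatorname{Re}\lambda},$$
*and both tend to $\ell_\infty(C)$ as $n\to\infty$.*

***Proof:*** The rates vanish at $\theta=0$ by (5) and are positive elsewhere by Theorem 4. This gives Item 1. In Item 2, the factors $(1-\operatorname{Re}\lambda)/|\lambda|$ of the nonreal eigenvalues stay between positive constants, so the claim follows from (4) and Theorem 4. Item 3 follows from (4) and (5). $\square$

**Remark 2.** The quotient in Item 3 is a rearrangement of the first term in the bound of [5, Corollary 2]. That term is therefore the best bound that is independent of $n$, even for time-varying networks. The additional cap of $0.5$ imposed there is unnecessary.

Dmitriev and Dynkin [16] showed that every nonzero eigenvalue $\mu$ of an $n\times n$ Laplacian satisfies $|\arg\mu|\le\pi/2-\pi/n$. If $\theta(C)\le\pi/n$, condition (1) thus holds for every fixed graph with a directed spanning tree, at any strength. Yet if $n\ge3$ and $\theta(C)>0$, Theorem 2 gives a divergent periodic network made of such graphs. So (1) cannot be applied instant by instant.

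Model 2 of [5], in which $C$ is absent from the interaction term, has no such threshold. Without stubbornness, its transition matrix is $\Phi_1(t,0)\otimes e^{(C-I)t}$ for every network.

## 5 An Example

Take $n=3$ and
$$C=\begin{pmatrix}1&0&0\\0&1/4&-\sqrt3/4\\0&\sqrt3/4&1/4\end{pmatrix}.$$
The eigenvalues are $1$ and $\frac12e^{\pm\jmath\pi/3}$. Since $\theta(C)=\pi/3$, every fixed graph with a directed spanning tree reaches consensus.

Inequalities (5) and (8) give $0.0138<g_3(\pi/3)\le1/2$, and hence $3\le\ell_3(C)<109$. At any strength below $3$, the three topics reach consensus exactly when a single topic would. At strength $109$, some periodic network makes the opinions diverge.

## 6 Conclusions

We have extended the consensus criterion for Model 1 to time-varying directed networks and characterised the critical interaction strength. For a fixed number $n\ge3$ of individuals, we determined the logarithm of the underlying growth rate asymptotically, with its constant, as the eigenvalue argument tends to zero. In this regime, time-varying stubbornness has the same effect as one additional individual.

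We have not decided the boundary case $\ell=\ell_n(C)$, nor found $g_n(\theta)$ in closed form for general $n$ and $\theta$. The regime in which $n\to\infty$ and $\theta\to0$ together also remains open, as does the threshold when the network varies but the stubbornness is constant.
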